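\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\IvIn}{\mathrm{IvIn}}
\newcommand{\Start}{\mathrm{Start}}

\title{Semi-algebraic Invariants of Implicit and Discontinuous Systems:\\
Decidability under Determinism or without Chattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study systems given by an arbitrary semi-algebraic relation between state and velocity, with semi-algebraic domain and initial set. Invariance of a semi-algebraic set along the \emph{tame} (non-chattering) solutions of such a system is decidable, and the invariant instances of a template can be computed. Our central theorem is that determinism excludes chattering. Suppose that the relation is closed, with convex and locally bounded velocity sets, and that exactly one forward solution starts from each state. Then every solution is tame to the right of every instant. No Lipschitz condition is assumed, and the state space may be singular. For relations with these closedness, convexity and boundedness properties, invariance along \emph{all} solutions is therefore decidable under determinism in both time directions. Forward determinism suffices for closed candidates and backward determinism for open ones. The other two combinations are undecidable, already for a continuous vector field and a half-space. The proofs use the theory of Hardy fields of Aschenbrenner, van den Dries and van der Hoeven, and give no complexity bound.
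\end{abstract}

\section{Introduction}
A deductive safety proof for a hybrid system needs a continuous invariant for each mode. This is a set that contains the initial states and that no solution leaves while it obeys the domain constraint. Liu, Zhan and Zhao \cite{LZZ} proved that, for a polynomial vector field, one can decide whether a semi-algebraic set is such an invariant. They also obtained a generation method that is complete relative to a template, and they posed the extension beyond polynomial vector fields as a problem.

\subsection{Motivation}
Relays and dry friction give discontinuous equations. Outflow from a tank involves a square root, which is not Lipschitz when the tank is empty. Circuits and linkages give implicit equations on state spaces that may be singular, and disturbances give differential inequalities. All of these can be written as
\begin{equation}\label{eq:sys}
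(x,\dot x)\in\Gamma,\qquad \Gamma\subseteq\RR^n\times\RR^n \text{ semi-algebraic}.
\end{equation}

The method of \cite{LZZ} rests on two facts. A solution cannot enter and leave a semi-algebraic set infinitely often in a bounded time. Moreover, finitely many Lie derivatives determine which set it enters first. Both facts come from the Taylor series of the solution, and both fail for \eqref{eq:sys}. Solutions may chatter, and even those that do not may contain irrational powers or logarithms of time.

We therefore ask which property of the dynamics makes invariance decidable. Under the usual regularity assumptions on differential inclusions, existence and uniqueness of solutions in both time directions turn out to be enough.

\subsection{Related Work}
Taly and Tiwari \cite{TT} gave an invariance rule with infinitely many Lie derivatives, which was made finite in \cite{LZZ}. Platzer and Tan \cite{PT} axiomatized invariance completely and covered Noetherian functions, which are still analytic. Ghorbal and Sogokon \cite{GS} characterized invariance topologically for equations with unique solutions, and derived a faster procedure for polynomial fields. Platzer \cite{Pl} gave sound rules for differential-algebraic constraints. For a closed candidate, unique solutions and no domain constraint, the tangent cone test of Nagumo applies \cite{AC}. Conditions for closed sets under some non-Lipschitz inclusions appear in \cite{KMW}. These results do not decide invariance for non-analytic dynamics with arbitrary semi-algebraic candidates and domains.

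Absence of chattering, also called non-Zenoness, has been proved for classes with additional structure. Examples are classes of piecewise analytic systems \cite{Su,Sh} and of complementarity and variational systems \cite{SP,HP}. Do, Jentzen and Kuckuck \cite{DJK} recently proved it for definable gradient systems.

Our main tool is the work of Aschenbrenner, van den Dries and van der Hoeven \cite{ADH,ADH2}. They show that solvability of algebraic differential conditions in Hardy fields is decidable and depends semi-algebraically on real parameters. The closest use of their theory that we know is \cite[Section~8]{Sinks}, which selects a Hardy field trajectory of a polynomial system on an even-dimensional sphere. That proof passes from finitely many inequalities at one scale to an ordered valued differential field, and then to functions. Section~\ref{sec:general} has the same outline. Here, however, a tame solution need not exist (Example~\ref{ex:spiral}), and we use uniqueness to produce one.

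\subsection{Our Contribution}
Call $\Gamma$ \emph{regular} if it is closed and its velocity sets are convex and locally bounded. We prove the following.
\begin{enumerate}
\item For every $\Gamma$, invariance along tame solutions is decidable, and generation is complete relative to a template (Theorem~\ref{thm:crit}). This part is a short deduction from \cite{ADH,ADH2} and the argument of \cite{LZZ}.
\item For a constraint given by non-strict inequalities, a tame solution up to an error $t^N$ implies an exact tame solution. The exponent $N$ is computable and is independent of the initial state and the parameters (Theorem~\ref{thm:rank}). This extends the Rank Theorem of \cite{LZZ}.
\item If $\Gamma$ is regular and forward deterministic, every solution is tame to the right of every instant (Theorem~\ref{thm:tame}). This is the core of the paper.
\item For regular $\Gamma$, invariance along all solutions has the status shown below (Theorems~\ref{thm:main} and~\ref{thm:undec}). Determinism is a promise on the input, which the algorithm does not check.
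\end{enumerate}
\begin{center}
\begin{tabular}{l|ccc}
determinism & closed candidate & open candidate & any candidate\\ \hline
both directions & decidable & decidable & decidable\\
forward & decidable & undecidable & undecidable\\
backward & undecidable & decidable & undecidable
\end{tabular}
\end{center}

\subsection{Paper Organization}
Sections~\ref{sec:prelim} and~\ref{sec:inv} contain the background and the definitions. Section~\ref{sec:fund} proves the transfer and rank theorems. Section~\ref{sec:simple} treats tame solutions, and Section~\ref{sec:general} treats all solutions. Section~\ref{sec:case} works out two examples, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Semi-algebraic Sets}
A \emph{polynomial formula} is a Boolean combination of sign conditions on polynomials with rational coefficients. It may contain a tuple $u$ of parameters, and is then called a \emph{template}. A set is \emph{semi-algebraic} if it is defined by a template at some real value of $u$. Algorithms always receive polynomial formulas.

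We use standard facts from \cite{BCR}: quantifier elimination, semi-algebraic choice, triangulation and local conic structure. We also use that a closed semi-algebraic set is a finite union of sets defined by non-strict inequalities.

\subsection{Semi-algebraic Dynamical Systems}
For $\Gamma$ as in \eqref{eq:sys}, put
\[
F(x)=\{v\mid (x,v)\in\Gamma\},\qquad X=\{x\mid F(x)\ne\emptyset\},\qquad \Gamma^-=\{(x,-v)\mid (x,v)\in\Gamma\}.
\]
A \emph{solution} is an absolutely continuous map $x:[0,T]\to\RR^n$, with $T>0$, such that $\dot x(t)\in F(x(t))$ for almost all $t$.

\begin{definition}
$\Gamma$ is \emph{regular} if it is closed, each $F(x)$ is convex, and $F$ is bounded on bounded sets. It is \emph{forward deterministic} if a solution starts from every point of $X$, and any two solutions from the same point agree on their common interval. It is \emph{backward deterministic} if $\Gamma^-$ is forward deterministic.
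\end{definition}

Regularity is the standard assumption on the flows of a hybrid system \cite{GST}. It holds for continuous fields on closed sets and for Filippov regularizations of locally bounded fields \cite{Fi}. It implies that $X$ is closed, so solutions stay in $X$.

\begin{example}\label{ex:relay}
The Filippov system $\dot x=y$, $\dot y=-\operatorname{sign}x$ conserves $|x|+y^2/2$ and crosses $x=0$ transversally outside the origin. Hence it is deterministic in both directions. Its periods tend to $0$ near the origin, so the number of switchings in unit time is not locally bounded.
\end{example}

We need the following standard convergence theorem \cite{AC,Fi}.

\begin{lemma}\label{lem:conv}
Let $\Lambda\subseteq\RR^n\times\RR^n$ be compact with convex fibres $\Lambda(y)$. Let $\Lambda^\epsilon(y)$ be the convex hull of $\bigcup_{|z-y|\le\epsilon}\Lambda(z)$, and let $\epsilon_k\to0$.
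\begin{enumerate}
\item[(a)] If $v_k\in\Lambda^{\epsilon_k}(y)$ and $v_k\to v$, then $v\in\Lambda(y)$.
\item[(b)] If $y_k$ solves $\dot y_k\in\Lambda^{\epsilon_k}(y_k)$ on $[0,T]$, then a subsequence converges uniformly to a solution of $\dot y\in\Lambda(y)$.
\end{enumerate}
\end{lemma}

\subsection{Tame Germs and Hardy Fields}
\begin{definition}
A \emph{tame germ} is the germ at $0^+$ of an analytic map $x:(0,\epsilon)\to\RR^n$ such that every real polynomial in $t,x,\dot x,\ddot x,\dots$ has constant sign ($-$, $0$ or $+$) for small $t>0$. It \emph{starts from} $c$ if $x(t)\to c$. A solution is \emph{tame to the right} of $t_0$ if $x(t_0+t)$ is a tame germ, and \emph{tame to the left} if $x(t_0-t)$ is one. It is \emph{tame} if both hold wherever they make sense.
\end{definition}

By compactness, a tame solution meets each semi-algebraic set in finitely many points and intervals of time. The coordinates of a tame germ are monotone. So a tame germ that starts from $c$ and satisfies \eqref{eq:sys} gives a tame solution on some interval $[0,T]$. Solutions of polynomial vector fields are analytic, and therefore tame.

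\begin{example}\label{ex:spiral}
On $X=\{(\tau,z)\in\RR\times\mathbb C\mid \tau\ge0,\ |z|=\tau^2\}$ let $\dot\tau=1$ and $\dot z=(2+i)z/\tau$, with $\dot z=0$ at the vertex. This system is regular and has a solution from every state. The solutions from the vertex are $z=t^2e^{i(\log t+c)}$ with $c\in\RR$, and none is tame.
\end{example}

A \emph{Hardy field} is a field of germs of real functions at $s=+\infty$ that is closed under differentiation. After the substitution $t=1/s$, tame germs are exactly the tuples in Hardy fields of analytic germs that contain $\RR(s)$.

In an ordered field with a convex valuation ring $\OO$, write $a\preceq b$ if $a\in b\OO$, and $a\prec b$ if $b\not\preceq a$. Such a field with a derivation $a\mapsto a'$ is a \emph{pre-$H$-field} if
\begin{equation}\label{eq:preH}
a\preceq1,\quad 0\ne b\prec1\qquad\Longrightarrow\qquad a'\prec b'/b\quad\text{and}\quad b'/b<0 .
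\end{equation}
This restates the definition in \cite[Sections 10.1 and 10.5]{ADH}. Multiplying the derivation by a positive element preserves \eqref{eq:preH}. A Hardy field is a pre-$H$-field, with $\OO$ the ring of bounded germs. A derivation is \emph{small} if $a\prec1$ implies $a'\prec1$.

The \emph{$H$-closed fields} form a recursively axiomatized class of pre-$H$-fields. We need only the following facts about them. Let $\TT$ be the theory of $H$-closed fields with small derivation.

\begin{theorem}[Aschenbrenner, van den Dries, van der Hoeven]\label{thm:adh}\leavevmode
\begin{enumerate}
\item[(a)] Every pre-$H$-field extends to an $H$-closed field.
\item[(b)] $\TT$ is complete. It has a model whose constants are the real algebraic numbers.
\item[(c)] In a model of $\TT$, every definable set of tuples of constants is semi-algebraic over the field of constants.
\item[(d)] Every maximal Hardy field is a model of $\TT$.
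\item[(e)] Consider finitely many conditions $=,\ne,\le,<,\preceq,\prec$ between differential polynomials with real coefficients. If they have a solution in a Hardy field containing $\RR$, they have one in such a field consisting of analytic germs.
\end{enumerate}
\end{theorem}
For (a) see \cite[Sections 10.5, 11.7, 14.5]{ADH}. The same sections give the model in (b), namely the Newton--Liouville closure of $\QQ(s,\log s,\log\log s,\dots)$. Completeness and (c) are \cite[16.6.3 and 16.0.2]{ADH}. For (d) and (e) see \cite[Theorem 11.19 and Corollary 6]{ADH2}.

\section{Semi-algebraic Invariants}\label{sec:inv}
A \emph{system with domain and initial set} is a triple $(H,\Gamma,\Xi)$ of semi-algebraic sets, with $H,\Xi\subseteq\RR^n$.

\begin{definition}
A set $P\subseteq\RR^n$ is a \emph{continuous invariant} (CI) of $(H,\Gamma,\Xi)$ if $\Xi\subseteq P$ and every solution $x:[0,T]\to H$ with $x(0)\in P$ stays in $P$. It is a \emph{tame CI} if $\Xi\subseteq P$ and the same holds for every tame solution.
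\end{definition}

For a polynomial vector field both notions agree with that of \cite{LZZ}. We adapt the inward sets of that paper as follows. Let $\In(A)$ be the set of $c$ such that some tame germ from $c$ satisfies $(x,\dot x)\in\Gamma$ and $x\in A$ for small $t>0$. Let $\IvIn(A)$ be the same set for $\Gamma^-$.

\section{Fundamental Results}\label{sec:fund}
Let $E(u,t,x,v)$ be a polynomial formula. Write $\Start_E(u,c)$ if some tame germ from $c$ satisfies $E(u,t,x(t),\dot x(t))$ for small $t>0$. The next theorem is an effective form of \cite[Corollary 4]{ADH2}.

\begin{theorem}[Transfer Theorem]\label{thm:transfer}
From $E$ one can compute a polynomial formula $E^*(u,c)$ with the following properties.
\begin{enumerate}
\item[(a)] For real $u,c$, $\Start_E(u,c)$ holds if and only if $E^*(u,c)$ does.
\item[(b)] Let $K$ be a pre-$H$-field and let $u,c$ be tuples of constants of $K$. Suppose that $t\in K$ and $x\in K^n$ satisfy $0<t\prec1$, $x_i-c_i\prec1$ for all $i$, and $E(u,t,x,x'/t')$. Then $E^*(u,c)$ holds in $K$.
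\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi(u,c)$ be the formula
\[
\exists t\,\exists x\ \Big(0<t\prec1\ \wedge\ t'=-t^2\ \wedge\ \bigwedge_i x_i-c_i\prec1\ \wedge\ E(u,t,x,x'/t')\Big).
\]
Take the model in Theorem~\ref{thm:adh}(b). By part (c), the constant tuples satisfying $\varphi$ form a semi-algebraic set over the real algebraic numbers. By quantifier elimination, a polynomial formula $E^*$ defines this set. As $\TT$ is complete, it proves that $\varphi$ and $E^*$ are equivalent on constants. We find such an $E^*$ by enumerating the theorems of $\TT$.

(a) A witness for $\Start_E(u,c)$ lies in a maximal Hardy field, where it witnesses $\varphi(u,c)$. So $E^*(u,c)$ holds. Conversely, if $E^*(u,c)$ holds, then parts (d) and (e) give a witness for $\varphi(u,c)$ in a Hardy field of analytic germs. There $t=1/(s+b)$ with $b\in\RR$, and the field is closed under $d/dt$. So $x$, as a function of $t$, is the required tame germ.

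(b) By \eqref{eq:preH} we have $t'<0$. Multiply the derivation by $-t^2/t'$. Then $t'=-t^2$, and $x'/t'$ is unchanged. Extend $K$ to an $H$-closed field. In it, $a\prec1$ implies $a'\prec t'/t=-t\prec1$, so it is a model of $\TT$. It satisfies $\varphi(u,c)$, and hence the quantifier-free formula $E^*(u,c)$.
\end{proof}

In particular, $\In(A)$ and $\IvIn(A)$ are semi-algebraic and computable, uniformly in the parameters of $\Gamma$ and $A$.

The proof of the next theorem follows the ultraproduct method for approximation theorems \cite{BDLD,DL}.

\begin{theorem}[Rank Theorem]\label{thm:rank}
Let $E$ be $\bigvee_i\bigwedge_j q_{ij}(u,t,x,v)\ge0$, and let $E_N$ be $\bigvee_i\bigwedge_j q_{ij}\ge-t^N$. One can compute an integer $N$ such that $\Start_{E_N}(u,c)$ implies $\Start_E(u,c)$ for all real $u$ and $c$.
\end{theorem}

\begin{proof}
For each $N$ the implication is decidable by Theorem~\ref{thm:transfer}(a). So it suffices to show that some $N$ works.

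Suppose not. For each $N$ choose $u_N,c_N$ with $\neg E^*(u_N,c_N)$, and a Hardy field containing $\RR$, $t=1/s$ and a witness for $\Start_{E_N}(u_N,c_N)$. Let $L$ be a nonprincipal ultraproduct of these pre-$H$-fields. It contains constants $u,c$ with $\neg E^*(u,c)$, and a tuple $x$ with $x_l-c_l\prec1$ for all $l$. For some $i$,
\begin{equation}\label{eq:flat}
q_{ij}(u,t,x,x'/t')\ge-t^k\qquad\text{for all $j$ and all }k\in\mathbb N.
\end{equation}

The set $R=\{a\mid a\preceq t^{-k}\text{ for some }k\in\mathbb N\}$ is a convex valuation ring. Its maximal ideal is $I=\{a\mid a\preceq t^k\text{ for all }k\in\mathbb N\}$. Let $a=bt^k$ with $b\preceq1$ and $k\in\ZZ$. Then $b'\prec t$ by \eqref{eq:preH}, so $a'\preceq t^{k+1}$. Thus $R$ and $I$ are closed under the derivation. Hence $K=R/I$ is an ordered differential field with convex valuation ring $\OO/I$.

Let $b\prec1$ with $b\notin I$. Then $b'/b\in R$. Also $t^2=-t'\prec b'/b$, so $b'/b\notin I$. Both conclusions of \eqref{eq:preH} therefore pass to the quotient, and $K$ is a pre-$H$-field.

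The constants of $L$ embed in $K$ as an ordered field. The entries of $x$ and $x'/t'$ lie in $R$, and by \eqref{eq:flat} their residues satisfy $E$. Theorem~\ref{thm:transfer}(b) gives $E^*(u,c)$, a contradiction.
\end{proof}

No such uniform $N$ exists for power series. For a positive integer $u$, the polynomial $y=\sum_{1\le k<u}t^k/(k-u)$ solves $(1-t)(t\dot y-uy)=t$ up to an error $t^u$. No power series solves this equation exactly, because a term $t^u\log t$ is needed.

\section{Generating Invariants in the Tame Case}\label{sec:simple}

\begin{theorem}[Criterion Theorem]\label{thm:crit}
Let $(H,\Gamma,\Xi)$ be any system with domain and initial set. A semi-algebraic set $P$ is a tame CI if and only if
\begin{enumerate}
\item $\Xi\subseteq P$;
\item $H\cap P\cap\In(H\setminus P)=\emptyset$;
\item $(H\setminus P)\cap\IvIn(H\cap P)=\emptyset$.
\end{enumerate}
If $H,\Gamma,\Xi,P$ are given by templates, one can compute a polynomial formula $\Theta(u)$ that holds exactly when these conditions do.
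\end{theorem}

\begin{proof}
A point violating condition 2 starts a tame solution in $H$ that leaves $P$. A point violating condition 3 is the end of such a solution. So the conditions are necessary.

Conversely, let $x:[0,T]\to H$ be a tame solution that starts in $P$ and does not stay there. Put $t_0=\inf\{t\mid x(t)\notin P\}$.

\emph{Case A: $x(t_0)\in P$.} Times with $x(t)\notin P$ accumulate at $t_0$ from the right. By tameness to the right, $x(t)\in H\setminus P$ for all $t$ slightly larger than $t_0$. So condition 2 fails.

\emph{Case B: $x(t_0)\notin P$.} Then $t_0>0$, and $x(t)\in H\cap P$ for $t<t_0$. By tameness to the left, condition 3 fails.

The last assertion follows from Theorem~\ref{thm:transfer}(a) and quantifier elimination.
\end{proof}

Generation now has three steps.
\begin{enumerate}
\item[I.] Choose a template for $P$. Parameters may also occur in $\Gamma$, for example as the gains of a discontinuous feedback.
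\item[II.] Compute $\Theta(u)$.
\item[III.] If $\Theta$ is unsatisfiable, no instance is a tame CI. Otherwise return a real algebraic solution of $\Theta$.
\end{enumerate}

\section{General Case}\label{sec:general}
To pass from tame solutions to all solutions, we prove the following theorem.

\begin{theorem}[Tameness Theorem]\label{thm:tame}
Let $\Gamma$ be semi-algebraic, regular and forward deterministic. Then every solution $x:[0,T]\to\RR^n$ is tame to the right of every $t_0<T$.
\end{theorem}

By uniqueness, it suffices to find one tame germ that satisfies \eqref{eq:sys} and starts from a given point of $X$. Translate that point to $0$. Rescale time so that $|v|\le1$ whenever $|x|\le1$ and $v\in F(x)$. We keep these assumptions until the end of Section~\ref{sec:proof}.

Let $B=\{(t,x)\mid 0\le t\le1,\ |x|\le1\}$, and let $\mathcal S$ be the ring of continuous semi-algebraic functions $B\to\RR$. We first construct directions along which finitely many members of $\mathcal S$ nearly obey \eqref{eq:preH}. A fixed point argument then shows that one of these directions is allowed by $\Gamma$. In the limit we obtain a solution in a pre-$H$-field.

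\subsection{Test Vectors}
\begin{lemma}\label{lem:charts}
For each finite $G\subseteq\mathcal S$ there are finitely many continuous maps $\sigma:[-1,1]^d\to B$ whose images cover $B$ and which have the following properties. For each $g\in G$, either $g\circ\sigma=0$, or $g\circ\sigma=y^\alpha e(y)$ with $\alpha\in\mathbb N^d$ and $e$ analytic and nowhere zero near the cube. For a fixed $\sigma$, any two of the exponents $\alpha$ are comparable componentwise.
\end{lemma}

\begin{proof}
The graph of $(g)_{g\in G}$ is compact and semi-algebraic. By uniformization \cite[Theorem 0.1]{BM}, it is the image of a compact real analytic manifold under an analytic map. The members of $G$ pull back to analytic functions on this manifold.

On each component, multiply together all these functions and their pairwise differences, omitting those that vanish identically. By \cite[Theorem 4.4]{BM} and compactness, finitely many analytic images of cubes cover the component, and on each cube the product is a monomial times a unit. Each factor then has the same form. The exponents are comparable because the nonzero differences have this form too \cite[Lemma 4.7]{BM}.
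\end{proof}

Fix such maps for each $G$. For $0<\rho\le1$ define a vector field $\xi$ on the cubes by
\[
\xi_i(y)=-\frac{y_i}{|y_i|+\rho}.
\]
Each pair $(\sigma,y)$ with $\sigma(y)=q$ gives a vector $w\in\RR^G$, where $w(g)$ is the derivative of $g\circ\sigma$ along $\xi$ at $y$. Let $W_\rho(q)$ be the convex hull of these vectors. We call its elements \emph{test vectors} at $q$. Each $W_\rho(q)$ is nonempty, and the graph of $W_\rho$ is compact by Carath\'eodory's theorem.

\begin{lemma}\label{lem:test}
There is $C\ge1$, depending only on $G$ and the chosen maps, such that the following hold for all $\rho$, $q$ and $w\in W_\rho(q)$.
\begin{enumerate}
\item[(T1)] $w$ vanishes on constants and obeys the sum and product rules at $q$, whenever the functions involved lie in $G$.
\item[(T2)] $|w(g)|\le C\rho^{-1}|g(q)|$ for $g\in G$.
\end{enumerate}
Moreover, let $g_1,g_2\in G$ with $g_2(q)\ne0$, and put
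\[
a=\frac{g_1(q)}{g_2(q)},\qquad b=\frac{w(g_1)g_2(q)-g_1(q)w(g_2)}{g_2(q)^2}.
\]
\begin{enumerate}
\item[(T3)] $|b|\le C(1+a^2)$.
\item[(T4)] If $0<|a|<1/C$, then $b/a\le C-\big(C|a|^{1/C}+\rho\big)^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $q$ each condition is convex in $w$, so we may assume that $w$ comes from one pair $(\sigma,y)$. Each condition weakens as $C$ grows, so we may enlarge $C$ finitely often. Property (T1) is clear. The derivative of $y^\alpha e$ along $\xi$ is
\begin{equation}\label{eq:logder}
y^\alpha e(y)\Big(-\sum_i\frac{\alpha_i}{|y_i|+\rho}+\frac{de(\xi)}{e}\Big).
\end{equation}
Since $|\xi_i|\le1$, the last fraction is bounded independently of $\rho$. This gives (T2).

If $g_1\circ\sigma=0$, then $a=b=0$. Otherwise $(g_1/g_2)\circ\sigma=y^\beta e$ near $y$, where $e$ is a unit on the cube and $\beta\le0$ or $\beta\ge0$. The number $b$ is the derivative of this function along $\xi$.

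Suppose $\beta\le0$. Then $y^{-\beta}/e$ is analytic on the cube. Its value $1/a$ and its derivative $-b/a^2$ are bounded by $C$. So (T3) holds and (T4) is vacuous.

Suppose $\beta\ge0$ and $\beta\ne0$. Then $y^\beta e$ is analytic on the cube, so $|b|\le C$. Among the indices with $\beta_i>0$, choose one with $|y_i|$ least. Then $|y_i|^{|\beta|}\le|a|/\min|e|$. For $|a|<1$ and large $C$ this gives $|y_i|\le C|a|^{1/C}$. Now (T4) follows from \eqref{eq:logder} with $\beta$ in place of $\alpha$.
\end{proof}

\subsection{A Test Vector Allowed by the Dynamics}
Let $p_1,\dots,p_m\in\RR[x]$ be polynomials whose signs determine membership in $X$. Let $G_0\subseteq\mathcal S$ be a finite set containing $1$, $t$, the $x_i$, the $p_j$ and $|x|^2-4t^2$. We also put into $G_0$ the constants, sums and products needed to build these polynomials. By (T1), test vectors obey the chain rule on them. Write $w(x)=(w(x_1),\dots,w(x_n))$.

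\begin{theorem}[Fixed Point Theorem]\label{thm:fix}
Let $\Gamma$ be regular and forward deterministic, normalized as above, and let $G_0\subseteq G\subseteq\mathcal S$ with $G$ finite. For every sufficiently small $\tau>0$ there are $z\in X$ and $w\in W_\tau(\tau,z)$ such that
\[
|z|\le2\tau,\qquad w(t)<0,\qquad w(x)/w(t)\in F(z).
\]
\end{theorem}

\begin{proof}
Take $\tau<1/3$ so small that two things hold. First, $w(t)<0$ for all $w\in W_\tau(\tau,z)$ with $|z|\le1$. This is possible by (T4) with $g_1=t$ and $g_2=1$. Second, the compact set
\[
\Delta=X\cap\{|z|\le2\tau\}
\]
is contractible. This is possible by local conic structure. As $\Delta$ is also triangulable, there is a retraction $r:\RR^n\to\Delta$. By Brouwer's theorem, every continuous self-map of $\Delta$ has a fixed point.

\emph{Step 1: the slopes of test vectors.} For $|z|\le1$ put
\[
V(z)=\{w(x)/w(t)\mid w\in W_\tau(\tau,z)\}.
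\]
These sets are nonempty and convex, and the graph of $V$ is compact. Let $M$ bound the norms of their elements.

By (T2) there is $C'$ with $|dp_j(z)\nu|\le C'|p_j(z)|$ for all $\nu\in V(z)$. By Gronwall's inequality, the sign of each $p_j$ is constant along solutions of
\begin{equation}\label{eq:back}
\dot y\in-V(y).
\end{equation}
So a solution of \eqref{eq:back} that starts in $X$ stays in $X$.

If $|z|=2\tau$, then (T2) gives $w(|x|^2-4t^2)=0$. This says that $\langle z,\nu\rangle=4\tau=2|z|$ for all $\nu\in V(z)$. By compactness there is $\delta\in(0,\tau)$ such that
\begin{equation}\label{eq:shell}
\langle z,\nu\rangle\ge|z|\qquad\text{whenever }2\tau\le|z|\le2\tau+\delta\text{ and }\nu\in V(z).
\end{equation}

\emph{Step 2: going forward and coming back.} Let $0<h<\delta/(1+M)$. The solution of \eqref{eq:sys} from $z\in\Delta$ exists on $[0,h]$. Indeed, its speed is at most $1$, the set $X$ is closed, and a solution starts from every point of $X$. Let $\Phi(z)$ be its endpoint. Uniqueness and Lemma~\ref{lem:conv}(b) show that $\Phi:\Delta\to X$ is continuous.

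Let $y$ solve \eqref{eq:back} on $[0,h]$ with $y(0)=\Phi(z)$. Then $|y(0)|\le2\tau+h$, and $|y|<2\tau+\delta$ throughout. By \eqref{eq:shell}, $|y|$ decreases at rate at least $1$ while it exceeds $2\tau$. Since $y$ stays in $X$, we conclude that
\begin{equation}\label{eq:return}
y(h)\in\Delta .
\end{equation}

\emph{Step 3: a closed loop.} Use a partition of unity to choose Lipschitz maps $\nu_k$ on the unit ball with $\nu_k(z)\in V^{1/k}(z)$, in the notation of Lemma~\ref{lem:conv}. Let $\Psi_k$ be the time-$h$ map of $\dot y=-\nu_k(y)$. It is defined on $\Phi(\Delta)$ because $|\nu_k|\le M$. The map $r\circ\Psi_k\circ\Phi$ has a fixed point $z_k\in\Delta$.

Along a subsequence, $z_k$ converges to a point $z^h\in\Delta$, and the integral curves of $-\nu_k$ from $\Phi(z_k)$ converge to a solution $y$ of \eqref{eq:back}. We have $y(0)=\Phi(z^h)$ and $r(y(h))=z^h$. By \eqref{eq:return}, $y(h)=z^h$.

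\emph{Step 4: shrinking the loop.} The vector
\[
\frac{\Phi(z^h)-z^h}{h}=\frac{y(0)-y(h)}{h}
\]
is a mean velocity of a solution of \eqref{eq:sys}. It is also the mean of $-\dot y$. So it lies in $F^{h}(z^h)\cap V^{Mh}(z^h)$. Let $h\to0$ along a sequence on which this vector and $z^h$ converge. Lemma~\ref{lem:conv}(a) gives $z\in\Delta$ with $F(z)\cap V(z)\ne\emptyset$, as required.
\end{proof}

\subsection{Proof of the Tameness Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
\emph{Step 1: passing to the limit.} For each finite $G\supseteq G_0$, apply Theorem~\ref{thm:fix} along a sequence $\tau\to0$. Let $\RR^*$ be a nonprincipal ultrapower of $\RR$ over $\mathbb N$, valued by its ring of finite elements. We obtain a point $q_G=(\tau,z)$ over $\RR^*$, with $\tau$ positive and infinitesimal, and a map $w_G:G\to\RR^*$. They satisfy (T1) and the conclusions of Theorem~\ref{thm:fix}. Since $C$ is real and $\rho=\tau$ is infinitesimal, (T2)--(T4) give
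\[
g(q_G)=0\Rightarrow w_G(g)=0,\qquad a\preceq1\Rightarrow b\preceq1,\qquad 0\ne a\prec1\Rightarrow(1\prec b/a\ \text{and}\ b/a<0).
\]

These are first-order statements about an ordered valued field, and they no longer mention $C$. Choose an ultrafilter on the collection of all such $G$ that contains $\{G\mid g\in G\}$ for every $g\in\mathcal S$. Let $\Omega$ be the corresponding ultrapower of the ordered valued field $\RR^*$. As an ordered field it is an elementary extension of $\RR$, so semi-algebraic sets and maps extend to it.

The $q_G$ define a point $q$ over $\Omega$, whose coordinates we now call $(t,x)$. It satisfies $0<t\prec1$ and $|x|\le2t$. The $w_G$ define a map $w:\mathcal S\to\Omega$. Let $K\subseteq\Omega$ be the fraction field of $\{g(q)\mid g\in\mathcal S\}$. By (T1) and the first implication above, $g(q)\mapsto w(g)$ is well defined and extends to an $\RR$-linear derivation $D:K\to\Omega$. The other two implications give, for $a_1,a_2\in K$,
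\begin{equation}\label{eq:D}
a_1\preceq1,\quad 0\ne a_2\prec1\qquad\Longrightarrow\qquad Da_1\preceq1\prec Da_2/a_2\quad\text{and}\quad Da_2/a_2<0 .
\end{equation}
Finally, $Dt<0$, and $v=Dx/Dt$ satisfies $(x,v)\in\Gamma$. It remains to show that $D/Dt$ maps $K$ into itself.

\emph{Step 2: $K$ is the algebraic closure of $\RR(t,x)$ in $\Omega$.} The values of semi-algebraic functions at $q$ are algebraic over $\RR(t,x)$. Conversely, let $a\in\Omega$ be algebraic over $\RR(t,x)$. After multiplying $a$ by a nonzero element of $\RR[t,x]$, we may assume that it is a root of a monic polynomial whose coefficients are values at $q$ of real polynomials. Let the point vary over $B$, and list the real parts of the complex roots in increasing order, with multiplicity. These are continuous semi-algebraic functions, and every real root is the value of one of them. The same holds over $\Omega$, so $a\in K$.

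\emph{Step 3: $v\in K^n$.} Let $g_1,\dots,g_l$ generate the prime ideal of real polynomials in $n$ variables that vanish at $x$. Let $J$ be their Jacobian matrix, and let $d$ be the transcendence degree of $\RR(x)$ over $\RR$. Then $J(x)$ has rank $n-d$. Applying $D$ to $g_j(x)=0$ gives $J(x)v=0$.

The real common zeros of the $g_j$ at which $J$ has rank $n-d$ form a $d$-dimensional analytic manifold $Z$, with tangent spaces $\ker J(z)$. Put
\[
Y(z)=F(z)\cap\ker J(z),\qquad Z_2=\{z\in Z\mid Y(z)\text{ has at least two elements}\}.
\]
Suppose that $Z_2$ has interior in $Z$. Semi-algebraic choice then gives two continuous selections of $Y$ that differ everywhere on a nonempty open subset of $Z$. They are tangent to $Z$. By Peano's theorem they have integral curves from a common point. These are distinct solutions of \eqref{eq:sys}, which contradicts determinism.

So $Z_2$ is empty or has dimension less than $d$. Its extension to $\Omega$ then contains no point of transcendence degree $d$, and in particular it does not contain $x$. Hence $Y(x)=\{v\}$. Thus $v$ is the value at $x$ of a semi-algebraic map, and so it is algebraic over $\RR(x)$. Step 2 gives $v\in K^n$.

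\emph{Step 4: conclusion.} Put $a'=-Da/Dt$ for $a\in K$. Then $t'=-1$ and $x'=-v$, so this derivation maps $\RR(t,x)$ into $K$. Differentiating minimal polynomials shows that it maps $K$ into $K$. Since $-1/Dt>0$, \eqref{eq:D} implies \eqref{eq:preH}. So $K$ is a pre-$H$-field, and real numbers are constants in it. It satisfies $0<t\prec1$, $x_i\prec1$ and $(x,x'/t')\in\Gamma$.

Apply Theorem~\ref{thm:transfer} with the real coefficients of $\Gamma$ as parameters. Parts (b) and (a) give a tame germ from $0$ that satisfies \eqref{eq:sys}. By uniqueness, it is the germ of every solution from $0$.
\end{proof}

Uniqueness entered the construction twice. It made $\Phi$ continuous, and it made $v$ algebraic. As a first consequence, orders of contact are uniformly bounded.

\begin{corollary}
Let $\Gamma$ be semi-algebraic, regular and forward deterministic, and let $p(u,x)$ be a polynomial. There is $N$ such that, for every $u$ and every solution, either $p(u,x(t))=0$ for all small $t>0$, or $|p(u,x(t))|>t^N$ for all small $t>0$.
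\end{corollary}

\begin{proof}
Describe the closed set $\Gamma$ by non-strict inequalities, and add $p\ge0$ and $-p\ge0$. Treat all real coefficients as parameters, and take $N$ from Theorem~\ref{thm:rank}. If the second alternative fails, then $|p|\le t^N$ for small $t$, by Theorem~\ref{thm:tame}. Theorem~\ref{thm:rank} gives a solution from $x(0)$ along which $p=0$. By uniqueness it agrees with $x$.
\end{proof}

\subsection{Necessary and Sufficient Condition for CI}

\begin{theorem}[Main Result]\label{thm:main}
From templates for $H,\Gamma,\Xi$ and $P$ one can compute a polynomial formula $\Theta(u)$ with the following property. Let $u$ be a real parameter value at which $\Gamma$ is regular and one of these conditions holds:
\begin{enumerate}
\item[(a)] $\Gamma$ is forward and backward deterministic;
\item[(b)] $\Gamma$ is forward deterministic and $P$ is closed;
\item[(c)] $\Gamma$ is backward deterministic and $P$ is open.
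\end{enumerate}
Then $P$ is a CI of $(H,\Gamma,\Xi)$ if and only if $\Theta(u)$ holds.
\end{theorem}

\begin{proof}
Take $\Theta$ from Theorem~\ref{thm:crit}. A CI is a tame CI, so it satisfies $\Theta$.

For the converse, repeat the proof of Theorem~\ref{thm:crit} with an arbitrary solution. Case A used only tameness to the right, which Theorem~\ref{thm:tame} provides under forward determinism. Case B used only tameness to the left, which the same theorem for $\Gamma^-$ provides under backward determinism. Case B cannot occur if $P$ is closed, and Case A cannot occur if $P$ is open.
\end{proof}

So invariance is decidable in each of the three cases. If the hypotheses hold for all parameter values under consideration, steps I--III find a CI whenever the template contains one.

\subsection{The Remaining Cases Are Undecidable}
The following reduction detects integers by oscillation, an idea familiar from \cite{Ri}.

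\begin{theorem}\label{thm:undec}
There are a continuous semi-algebraic vector field $f$ on some $\RR^n$ and a closed half-space $P$ with the following properties. The system $\dot x=f(x)$ is backward deterministic, and no algorithm decides, given $H$, whether $P$ is a CI of $(H,f,H\cap P)$. Likewise, no algorithm decides whether the open half-space $\RR^n\setminus P$ is a CI of the forward deterministic system $(H,-f,H\setminus P)$.
\end{theorem}

\begin{proof}
Fix $m$ such that the existence of an integer zero of $Q\in\ZZ[a_1,\dots,a_m]$ is undecidable \cite{Ma}. Use coordinates $\tau\in\RR$, $a\in\RR^m$ and $z_0,\dots,z_m\in\mathbb C$, and put $a_0=1$. Define $f$ by $\dot\tau=1$, $\dot a=0$ and
\[
\dot z_j=\frac{(2+ia_j)\,\tau z_j}{\max(|z_j|,\tau^2)}\quad(\tau>0),\qquad \dot z_j=0\quad(\tau\le0).
\]
This field is continuous, and it is locally Lipschitz where $\tau\ne0$. A backward solution is unique until it reaches $\tau=0$, and from then on $z$ is constant. So the system is backward deterministic.

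Let $P=\{\tau\le0\}$, and let $H$ be defined by
\[
Q(a)=0\ \wedge\ \tau\ge0\ \wedge\ \bigwedge_j|z_j|=\tau^2\ \wedge\ \Big(z_0=\tau^2\rightarrow\bigwedge_jz_j=\tau^2\Big).
\]
A solution in $H$ that starts in $P$ has $\tau=t$ and $z_j=t^2e^{i(a_j\log t+c_j)}$ with real $c_j$. For all large integers $k$, we have $z_0=t^2$ when $\log t=-c_0-2\pi k$. Comparing two consecutive such times gives $a_j\in\ZZ$ for every $j$.

Conversely, an integer zero $a$ of $Q$, with all $c_j=0$, gives a solution in $H$ that leaves $P$. So $P$ is a CI exactly when $Q$ has no integer zero. Reversing time gives the second assertion.
\end{proof}

The solutions that leave $P$ here all chatter, so there is no conflict with Theorem~\ref{thm:crit}.

\section{Case Study}\label{sec:case}
We evaluate the criterion by hand on two small systems.

\subsection{Filling Two Tanks}
On the closed positive quadrant consider
\[
\dot x_1=1-\sqrt{x_1},\qquad \dot x_2=\sqrt{x_1}-\sqrt{x_2}.
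\]
The system is regular and has a solution from every state. It is triangular, and each right side is non-increasing in its own variable, so it is forward deterministic.

Let $H$ be given by $x_2^2\ge ux_1^3$, and let $P=\Xi=\{0\}$. Then $P$ is a CI exactly when the mode cannot be kept for a positive time after a start with empty tanks. The second Lie derivative of $x_2$ does not exist at $0$. The tame germ from $0$ is
\[
x_1=t+O(t^{3/2}),\qquad x_2=\tfrac23t^{3/2}-\tfrac47\sqrt{\tfrac23}\;t^{7/4}+O(t^2).
\]
Hence $x_2^2/x_1^3$ tends to $4/9$ from below, and $0\in\In(H\setminus P)$ exactly when $u<4/9$. By Theorem~\ref{thm:main}(b), $P$ is a CI exactly when $u\ge4/9$. The term $t^{7/4}$ settles the borderline value.

\subsection{An Implicit Equation with a Resonance}
Consider $\dot\tau=1$ and $\tau\dot y=uy+\tau^2$, with $H=\{\tau\ge0\}$, $\Xi=\{(0,0)\}$ and $P=\{y\ge0\}$. At boundary points of $P$ with $\tau>0$ we have $\dot y=\tau>0$. So only the origin can violate the criterion. For $\tau>0$ the solutions are
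\[
y=\frac{\tau^2}{2-u}+c\,\tau^u\quad(u\ne2),\qquad y=\tau^2\log\tau+c\,\tau^2\quad(u=2),
\]
and all of them are tame. If $u\le0$, a solution from the origin has $c=0$ and stays in $P$. If $u>0$, the choice $c=-1$ gives a solution from the origin that leaves $P$ at once. Thus $\Theta(u)$ is $u\le0$.

At $u=2$ every solution from the origin contains a logarithm. A search for counterexamples among power series or Puiseux series would therefore wrongly accept $P$.

\section{Conclusions}\label{sec:con}
The criterion of Liu, Zhan and Zhao extends to every semi-algebraic differential constraint if only tame solutions are considered. For regular systems that are deterministic in both directions, these are all the solutions. With determinism in one direction, decidability depends on whether the candidate is closed or open.

Three questions remain. Our algorithm searches for proofs in $\TT$, and we have neither a complexity bound nor an implementation. We do not know whether regularity in Theorem~\ref{thm:tame} can be replaced by continuous dependence on the initial state. Finally, the proof is confined to semi-algebraic data, and it would be useful to know whether it extends to data defined with the exponential function.

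\end{document}
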